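# The Exponential Cost of Relaxing Bounded Constraints in Linear Multicategory Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Several multicategory hinge losses become Fisher consistent when the decision functions are required to be bounded. Liu (2007) suggested imposing these bounds at the $n$ training points only. We show that in linear learning this relaxation can be exponentially costly. Take $k\ge2$ Gaussian classes in $\mathbb R^d$ with a common covariance and affinely independent means, whose differences do not span an invariant subspace of the covariance. With probability exponentially close to one in $d$, the relaxed method has excess error at least of order $1/\log(e+n/d)$, for all values of the tuning parameter at once. For two such classes, equally likely and truncated to a large ellipsoid, a small excess error $\varepsilon\gtrsim1/d$ takes $d\,e^{\Theta(1/\varepsilon)}$ examples, against $O(d/\varepsilon)$ without the relaxation. Points chosen in advance do no better. For two classes, a covariance with spread-out eigenvalues and a fixed tuning parameter, any $N\le e^{cd}$ such points leave an expected excess error of order at least $1/\log(e+N/d)$ for some class means, however large the sample.

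## 1 Background on Bounded Constraints

A multicategory Support Vector Machine (SVM) fits functions $\boldsymbol f=(f_1,\dots,f_k)$ on an input space $\mathcal S$, with $\sum_jf_j=0$, to i.i.d. pairs $\{x_i,y_i\}_{i=1}^n$. It predicts $\operatorname{argmax}_jf_j(x)$. Its loss is Fisher consistent if the minimizer of the conditional expected loss predicts the most probable class.

The loss of Lee et al. (2004) is Fisher consistent. For $k\ge3$, the naive hinge loss $[1-f_y]_+$ and the loss of Weston and Watkins (1999) are not. Liu (2007) showed that bounded constraints reduce all three, after rescaling, to one Fisher consistent loss, called Loss (e):

$$-f_y(x)\quad\text{subject to }f_j(x)\ge-1\text{ for all }j\text{ and all }x\in\mathcal S.$$

We study linear learning, where $f_j(x)=w_j'x+b_j$. Given a nonempty set $Z$ of constraint points and a tuning parameter $C>0$, consider

$$\min_{\boldsymbol f}\ \sum_{j=1}^k\|w_j\|^2-C\sum_{i=1}^nf_{y_i}(x_i)\quad\text{s.t.}\quad\sum_jf_j\equiv0,\quad f_j(z)\ge-1\ \ \forall j,\ \forall z\in Z.\tag{1}$$

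The choice $Z=\mathcal S$ gives Loss (e). The choice $Z=\{x_1,\dots,x_n\}$ gives the relaxed problem (16) of Liu (2007). That problem also restricts the sum-to-zero constraint to the training points. This changes nothing, since subtracting the average of the $f_j$ keeps their values there and lowers the penalty unless the average is zero. Liu left the performance of this classifier for future work, and Park and Liu (2009) developed it as the bounded constraint machine.

The relaxation looks harmless. By the theory of sampled convex programs (Calafiore and Campi, 2005), its solution violates the constraints on an expected $O(kd/n)$ fraction of new inputs. We show that the resulting classifier can nevertheless be poor. Section 2 describes the model. Section 3 shows that the unrelaxed method has a parametric rate in the binary case. Section 4 gives a lower bound for the relaxed method and a matching binary upper bound. Section 5 gives a lower bound for arbitrary constraint points chosen in advance, and Section 6 discusses the scope of the results.

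## 2 Linear Learning with Gaussian Classes

Let $P(Y=j)=\pi_j>0$ and $X\mid Y=j\sim N(\mu_j,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite and the $\mu_j$ affinely independent. The Bayes rule is then linear. Write $\mathcal E(\boldsymbol f)$ for the misclassification rate of $\boldsymbol f$ minus the Bayes rate, with ties going to the smallest index.

The intercepts in (1) are free, so we may assume $\sum_j\mu_j=0$. Throughout we use whitened coordinates, replacing $x$ by $\Sigma^{-1/2}x$ and $w_j$ by $\Sigma^{1/2}w_j$. The classes become $N(m_j,\mathrm{Id})$ and the penalty becomes $\sum_jw_j'Aw_j$, where $m_j=\Sigma^{-1/2}\mu_j$ and $A=\Sigma^{-1}$.

Let $L=\operatorname{span}(m_1,\dots,m_k)$, and let $\Pi_V$ denote orthogonal projection onto a subspace $V$. We use two measures of anisotropy:

$$\beta=\max_{j\ne h}\frac{\|\Pi_{L^\perp}A(m_j-m_h)\|}{\|A\|\,\|m_j-m_h\|},\qquad \beta_0^2=\frac{\operatorname{tr}(A^2)/d-(\operatorname{tr}A/d)^2}{\|A\|^2}.$$

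We have $\beta>0$ unless the differences $\mu_j-\mu_h$ span an invariant subspace of $\Sigma$. We have $\beta_0>0$ unless $\Sigma$ is a multiple of the identity. For example, if $k=2$, $d$ is even, $\Sigma=\operatorname{diag}(1,2,1,2,\dots)$ and $m_1\propto(1,1,0,\dots,0)'$, then $\beta=\beta_0=1/4$.

For $N$ constraint points, put
$$\Lambda=\log(e+N/d).$$
The letters $c$ and $K$ denote small and large positive constants, which may change from line to line. In Sections 3 and 4 they depend only on $k$, the $\pi_j$, the distances $\|m_j-m_h\|$ and, where it is assumed positive, $\beta$. In Section 5 they depend only on $\beta_0$. They never depend on $d$, $n$, $N$ or $C$.

**The binary setting:**

By this we mean two equally likely classes $y=\pm1$ with whitened means $\pm m$, where $m=\Delta u$, $\Delta>0$ and $\|u\|=1$. With $f_1=-f_2=w'x+b$, problem (1) becomes

$$\max_{w,b}\ G(w,b)=\hat m'w+\bar yb-\lambda w'Aw\quad\text{s.t.}\quad|w'z+b|\le1\ \ \forall z\in Z.\tag{2}$$

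Here $\lambda=2/(Cn)$, $\bar y=n^{-1}\sum_iy_i$, and $\hat m=n^{-1}\sum_iy_ix_i\sim N(m,\mathrm{Id}/n)$ is independent of the labels.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. If $w=au+v$ with $a>0$ and $v\perp u$, the error rate is $\frac12\sum_\pm\bar\Phi((a\Delta\pm b)/\|w\|)$. This is a bounded smooth function of $(b/a,\|v\|/a)$, even in each argument, so

$$\mathcal E\le K(\|v\|^2+b^2)/a^2.\tag{3}$$

**Standard facts:**

(F1) An $r\times s$ standard normal matrix has operator norm above $\sqrt r+\sqrt s+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

(F2) Let $V$ be a random subspace of $\mathbb R^p$ with rotation-invariant law and dimension at most $p/16$. For a fixed unit vector $u$, $P(\|\Pi_Vu\|\ge1/2)\le2e^{-c_0p}$, with $c_0>0$ absolute (Vershynin, 2018, Section 5.3).

(F3) There is an absolute $K_0$ such that, with probability at least $1-e^{-d}$, a sample of at least $K_0d$ standard normal vectors in $\mathbb R^{d-1}$ meets every set $\{\xi:v'\xi\ge\|v\|\}$. This follows from the $\varepsilon$-net theorem (Haussler and Welzl, 1987).

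(F4) Let the matrix $\Xi$ and the vectors $g,h$ have independent standard normal entries. For $\alpha$ and $v$ ranging over compact sets and $\psi$ continuous,
$$P\big(\min_\alpha\max_v\{\alpha'\Xi v+\psi(\alpha)\}<0\big)\le2P\big(\min_\alpha\max_v\{\|\alpha\|h'v+\|v\|g'\alpha+\psi(\alpha)\}\le0\big)$$
(Gordon, 1988; Thrampoulidis et al., 2015).

## 3 Constraints on the Whole Input Space

A linear function bounded on $\mathbb R^d$ is constant, so Loss (e) needs a bounded input space. In the binary setting we take
$$\mathcal S=\{x:\|x\|\le R\},\qquad R=\Delta+4\sqrt d,$$
which is an ellipsoid in the original coordinates. An input falls outside $\mathcal S$ with probability at most $e^{-4d}$. We work with the Gaussian law for now and truncate it to $\mathcal S$ in Corollary 1.

**Lemma 1.** *In the binary setting, with $Z=\mathcal S$ and $C\ge\|A\|$, the solution of (1) satisfies $E[\mathcal E]\le Kd/n$.*

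**Proof:** We may assume that $n/d$ is large. The constraints reduce to $R\|w\|+|b|\le1$. Hence there is a multiplier $\nu\ge0$ with
$$\tilde m:=\hat m-2\lambda Aw\in\nu R\,\partial\|w\|,\qquad \bar y\in\nu\,\partial|b|.$$
Since $\lambda\|A\|\le2/n$, we have $\|\tilde m-\hat m\|\le4/n$, and so $E\|\tilde m-m\|^2\le Kd/n$. Outside an event of probability $Kd/n$, we therefore have $\|\tilde m-m\|\le\Delta/2$ and $R|\bar y|<\Delta/2$. Then $\nu\ge\|\tilde m\|/R>|\bar y|$. It follows that $b=0$, the constraint is tight, and $w$ is a positive multiple of $\tilde m$. By (3), $\mathcal E\le K\|\tilde m-m\|^2$. □

The ordinary linear SVM also attains a parametric rate in this setting, for fixed $d$ (Koo et al., 2008).

## 4 Constraints at the Training Points

We allow somewhat more than Liu's relaxation. Let $Z=\{x_1,\dots,x_N\}$ consist of the $n$ training inputs and $N-n\ge0$ further unlabelled inputs from the same distribution.

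The closest known phenomenon concerns minimax regression. The $L_\infty$ estimator is determined by extreme residuals and converges logarithmically under Gaussian noise in fixed dimension (see Knight, 2017). Without its penalty, (2) is a problem of that kind. Here we must also cover every value of the penalty, any number of classes, and growing dimension.

**A lower bound for every tuning parameter:**

We first show that a good classifier has nearly the Bayes slopes.

**Lemma 2.** *Let $\boldsymbol f$ be linear, with $\sum_jw_j=0$ and arbitrary intercepts. If $\mathcal E=\mathcal E(\boldsymbol f)\le c$, there is $a\ne0$ such that $\|w_j/a-m_j\|\le K\sqrt{\mathcal E}$ for all $j$.*

**Proof:** Fix $j\ne h$ and let $u$ be the unit vector along $m_j-m_h$. The conditional class probabilities depend only on $\Pi_Lx$. By affine independence, there is $x_0\in L$ at which classes $j$ and $h$ tie and exceed all others. Take a small cube in $L$, centred at $x_0$, with one axis along $u$. Let $\nu$ be the product of the uniform law on this cube and the standard normal law on $L^\perp$.

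Write $x=x_0+tu+\tilde x$ with $\tilde x\perp u$. On the support of $\nu$, the Bayes class is $j$ for $t>0$ and $h$ for $t<0$, and every other prediction has conditional excess error at least $c|t|$. The law of $X$ dominates $c\nu$. Thus
$$\mathcal E\ge c\,E_\nu\big[|t|\,\mathbf 1\{\boldsymbol f\text{ does not predict the Bayes class}\}\big].$$
In particular $w_j\ne w_h$, since otherwise one of the two classes is never predicted and $\mathcal E$ is not small.

Let $v$ be the component of $w_j-w_h$ orthogonal to $u$, and suppose $v\ne0$. Under $\nu$, $v'\tilde x$ is a sum of fewer than $k$ independent uniform or normal variables, so its density is at most $K/\|v\|$. Hence, with probability at least $1/2$, we have $|f_j-f_h|>c\|v\|$ at $x_0+\tilde x$. For such $\tilde x$, the sign of $f_j-f_h$ is constant on the segment $|t|\le c\|v\|/\|w_j-w_h\|$. One half of this segment is then predicted wrongly, which gives $\mathcal E\ge c\|v\|^2/\|w_j-w_h\|^2$.

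With $\rho=\max_{j,h}\|w_j-w_h\|$, we have shown that
$$w_j-w_h=a_{jh}(m_j-m_h)+O(\rho\sqrt{\mathcal E})$$
for scalars $a_{jh}=a_{hj}$. Sum this relation around any triangle of classes. Affine independence shows that all $a_{jh}$ equal $a:=a_{12}$ up to $O(\rho\sqrt{\mathcal E})$. For small $\mathcal E$ this gives $\rho\le K|a|$. Averaging over $h$ finishes the proof. □

The next lemma shows that near a fixed direction, the convex hull of $Z$ has few faces and each has few vertices.

**Lemma 3.** *Fix a unit vector $u$ and $\eta\in(0,1)$, and let $t_i=u'x_i$. There is a family $\mathcal I$ of subsets of $\{1,\dots,N\}$, determined by $t_1,\dots,t_N$, such that with probability at least $1-Ke^{-cd}$:*

*(i) $|\mathcal I|\le e^{17\eta d}$, and $|I|\le17\eta d$ for every $I\in\mathcal I$;*

*(ii) for every $v\perp u$ with $\|v\|\le c/\sqrt\Lambda$, the set of indices maximizing $(u+v)'x_i$ belongs to $\mathcal I$.*

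*Here $c$ and $K$ also depend on $\eta$.*

**Proof:** If $N\le2\eta d$, take all subsets. Otherwise let $\bar F(t)=P(t_i\ge t)$ and define $\tau$ by $N\bar F(\tau)=\eta d$. Put $\Delta_*=\max_j\|m_j\|$ and $q=[\tau+\Delta_*]_++1$, so that $q\le K\sqrt\Lambda$.

The standard normal hazard rate at $t$ is at most $[t]_++1$. The hazard rate of a mixture is a convex combination of those of its components. Hence that of $t_i$ is at most $q$ on $(-\infty,\tau]$, and
$$\bar F(\tau-s/q)\le e^s\eta d/N\qquad(s\ge0).$$
Define $\omega_i=[q(\tau-t_i)-1]_+^2$ and $\omega(I)=\sum_{i\in I}\omega_i$. Then
$$Ee^{-\omega_i}\le\frac{\eta d}N\int_0^\infty2se^{-s^2}e^{1+s}\,ds\le\frac{8\eta d}N.$$
By Chernoff bounds, with probability at least $1-2e^{-cd}$, we have $\sum_ie^{-\omega_i}\le16\eta d$, and $I_0=\{i:t_i\ge\tau\}$ has at least $\eta d/2$ elements. On this event, using $1\le\omega_i+e^{-\omega_i}$,

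$$\sum_Ie^{-\omega(I)}=\prod_i(1+e^{-\omega_i})\le e^{16\eta d},\qquad|I|\le\omega(I)+16\eta d\ \text{ for all }I.\tag{4}$$

Thus $\mathcal I=\{I:\omega(I)\le\eta d\}$ satisfies (i).

Now condition on the $t_i$ and on all $N$ labels, observed or not. The projections $\xi_i$ of $x_i-m_{y_i}$ on $u^\perp$ are independent standard normal vectors. Apply (F1) to the matrix with rows $\xi_i$, $i\in I$, taking $t^2=2\omega(I)+34d$. By (4) and a union bound, with probability at least $1-e^{-d}$,

$$\sum_{i\in I}(v'x_i)^2\le K\|v\|^2\,(d+\omega(I))\quad\text{for all }I\text{ and all }v\perp u.\tag{5}$$

With probability at least $1-e^{-d/2}$, the average of the $\xi_i$ over $I_0$ has norm at most $2\sqrt{2/\eta}$. Averaging over $I_0$ then gives, for $v$ as in (ii),
$$\max_i(u+v)'x_i\ge\tau-K\|v\|\ge\tau-1/q.$$
Every maximizer $i$ therefore satisfies $\omega_i\le q^2(v'x_i)^2$. If $I$ is the set of maximizers and $c$ is small, (5) gives $\omega(I)\le\frac\eta2(d+\omega(I))$. Hence $\omega(I)\le\eta d$. □

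**Theorem 1.** *In the model of Section 2, let $k\ge2$, $\beta>0$ and $Z=\{x_1,\dots,x_N\}$. With probability at least $1-Ke^{-cd}$, the solutions of (1) satisfy*
$$\mathcal E\ge\frac c{\log(e+N/d)}\qquad\text{for all }C>0\text{ simultaneously}.$$
*This remains true if their intercepts are replaced by arbitrary ones.*

**Proof:** We may assume that $d$ is large and that classes 1 and 2 attain the maximum defining $\beta$. Let $u_0$ be the unit vector along $\Pi_{L^\perp}A(m_1-m_2)$. Apply Lemma 3 to the four vectors $\pm m_1/\|m_1\|$ and $\pm m_2/\|m_2\|$, and let $\mathcal I$ be the union of the four families.

Let $s$ be the sum of the training inputs of class 1 minus the sum of those of class 2. For $I_1,I_2\in\mathcal I$, put
$$V(I_1,I_2)=\Pi_{L^\perp}\operatorname{span}\big(\{s\}\cup\{x_i:i\in I_1\cup I_2\}\big).$$
Condition on the labels and on the $\Pi_Lx_i$. This fixes $\mathcal I$ and leaves the $\Pi_{L^\perp}x_i$ independent and standard normal. When (i) holds, there are at most $16e^{34\eta d}$ subspaces $V(I_1,I_2)$. Each has dimension at most $34\eta d+1$ and a rotation-invariant law in $L^\perp$. Take $\eta$ to be a small absolute constant. By (F2), with probability at least $1-Ke^{-cd}$,

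$$\operatorname{dist}(u_0,V(I_1,I_2))>1/2\quad\text{for all }I_1,I_2\in\mathcal I.\tag{6}$$

Assume (6) and the conclusions of Lemma 3. Suppose that for some $C$ the optimal slopes $w_j$, with some intercepts, give $\mathcal E\le c_1/\Lambda$, where $c_1$ is small. Take $a$ from Lemma 2. For $j=1,2$, the vector $-w_j$ is a positive multiple of $\pm m_j/\|m_j\|+v$, with $v\perp m_j$ and $\|v\|\le K\sqrt{c_1/\Lambda}$. A constraint $f_j(x_i)\ge-1$ can be active only if $i$ maximizes $-w_j'x_i$. By (ii), the active indices lie in some $I_j\in\mathcal I$.

Let $\alpha_{ij}$ be the multipliers of these constraints. Subtracting the Karush–Kuhn–Tucker (KKT) conditions for $w_1$ and $w_2$ gives
$$2A(w_1-w_2)=Cs+\sum_{i\in I_1}\alpha_{i1}x_i-\sum_{i\in I_2}\alpha_{i2}x_i.$$
So $\Pi_{L^\perp}A(w_1-w_2)/a$ lies in $V(I_1,I_2)$. By Lemma 2, this vector is within $K\|A\|\sqrt{c_1}$ of $\beta\|A\|\|m_1-m_2\|u_0$. For small $c_1$ this contradicts (6). □

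In particular, neither cross-validation nor refitting the intercepts avoids the logarithmic rate.

**A matching upper bound:**

**Theorem 2.** *In the binary setting, let $C\ge\|A\|$. Let $Z$ be either $\{x_1,\dots,x_N\}$ or an independent sample of $N$ points from $N(0,\mathrm{Id})$. If $n\ge Kd\Lambda$, the solution of (1) satisfies*
$$E[\mathcal E]\le K(1/\Lambda+1/d).$$
*For $Z=\{x_1,\dots,x_n\}$ this holds for every $n$.*

**Proof:** The bound is trivial when $d$ or $N/d$ is bounded, so assume both are large. For $N=n$ this implies $n\ge Kd\Lambda$, which accounts for the last sentence.

Write the points of $Z$ as $t_iu+\xi_i$, where the $\xi_i$ are standard normal in $u^\perp$ and independent of the $t_i$. Each $t_i$ is an equal mixture of $N(\pm\Delta_Z,1)$, with $\Delta_Z=\Delta$ or $0$. Define $q$ by $N\bar\Phi(q)=4K_0d$ and put $\tau=\Delta_Z+q$. Both $q$ and $\tau$ are of order $\sqrt\Lambda$. We use three properties, each of which fails with probability at most $K/d$.

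*Property (1): Every feasible $(w,b)$, written as $w=au+v$ with $v\perp u$, satisfies $|a|\tau+\|v\|+|b|\le1$.*

By a Chernoff bound, each of the groups $\{t_i\ge\tau\}$ and $\{t_i\le-\tau\}$ has at least $K_0d$ points. Let $\sigma=\pm1$ satisfy $\sigma b=|b|$. By (F3), applied to both groups, some $i$ has $\sigma at_i\ge|a|\tau$ and $\sigma v'\xi_i\ge\|v\|$. The constraint at this point gives the claim.

*Property (2): For an absolute $K_1$, there is $v_0\perp u$ with $\|v_0\|\le1/q$ and $|t_i+v_0'\xi_i|\le\tau_1:=\tau+K_1/q$ for all $i$.*

Let $t=(t_i)$ and let $\Xi$ have rows $\xi_i$. If no such $v_0$ exists, a hyperplane strictly separates $\{t+\Xi v:\|v\|\le1/q\}$ from $[-\tau_1,\tau_1]^N$. Thus
$$\min_{\|\alpha\|=1}\max_{\|v\|=1/q}\{\alpha'\Xi v+\alpha't+\tau_1\|\alpha\|_1\}<0.$$
Apply (F4) conditionally on $t$. The min-max on its right side is at least $(\|h\|-\|\zeta\|)/q$, where $\zeta_i=q[\,|t_i+g_i/q|-\tau_1]_+$ and $\|h\|^2\sim\chi^2_{d-1}$. So the failure probability is at most $2P(\|h\|\le\|\zeta\|)$.

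Since $(1+q^{-2})^{-1/2}\ge1-1/(2q^2)\ge1/2$, and $\bar\Phi(q+r/q)\le e^{-r}\bar\Phi(q)$ for $r\ge0$, we have for $s\ge0$
$$P(\zeta_i>s)\le2\bar\Phi\Big(q+\frac{K_1-1+s}{2q}\Big)\le\frac{8K_0d}Ne^{-(K_1-1+s)/2}.$$
For large $K_1$, $\|\zeta\|^2$ therefore has mean at most $d/4$ and variance at most $d$. Chebyshev's inequality gives the claim.

*Property (3): $\|\hat m-m\|\le\delta$ and $|\bar y|\le\delta$, where $\delta=\Delta/(4\tau)$.*

This follows from Chebyshev's inequality, because $n\ge Kd\Lambda$ gives $\delta\ge2\sqrt{d/n}$.

Assume all three properties, and put $\hat\Delta=u'\hat m\in[3\Delta/4,5\Delta/4]$. The point $w=(u+v_0)/\tau_1$, $b=0$ is feasible. Hence the optimal value of (2) is at least
$$\frac{\hat\Delta}{\tau_1}-\frac\delta{q\tau_1}-\frac4{n\tau_1^2}\ge\frac{\hat\Delta}\tau-\frac K{q^3}.$$
At the solution, let $r=\|v\|+|b|$. Properties (1) and (3) give
$$G(w,b)\le a\hat\Delta+\delta r\le\frac{\hat\Delta}\tau-\frac{\Delta r}{2\tau}.$$
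The two displays yield $r\le K/q^2$, and then $a\ge1/(2\tau)$. By (3), $\mathcal E\le K/q^2$. □

**Corollary 1.** *In the binary setting with $\beta>0$, condition both classes on $X\in\mathcal S$. Let $d\ge K$ and $K/d\le\varepsilon\le c$, and consider the sample size needed for $E[\mathcal E]\le\varepsilon$.*

- *For $Z=\mathcal S$ and $C\ge\|A\|$, it is at most $Kd/\varepsilon$.*
- *For $Z=\{x_1,\dots,x_n\}$, it is at least $d\,e^{c/\varepsilon}$, however $C$ is selected from the data. It is at most $d\,e^{K/\varepsilon}$ for $C\ge\|A\|$.*

**Proof:** Both classes give the same probability to $\mathcal S$, so truncation preserves the conditional class probabilities on $\mathcal S$. It changes the excess error of any classifier by at most $e^{-4d}$, and the law of the sample by at most $ne^{-4d}$ in total variation. For $n\le e^d$ these changes are negligible, and $\Lambda\le2d$. In that range, Lemma 1 gives the rate $Kd/n$, and Theorems 1 and 2 give the rates $c/\Lambda$ and $K/\Lambda$. The restriction $\varepsilon\ge K/d$ places all the stated sample sizes in that range. □

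## 5 Constraints at Arbitrary Points

Random inputs cover $\mathcal S$ unevenly, so one may hope to do better with a designed set $Z$. We show that no set chosen in advance improves the order of the error.

The reason is geometric: a polyhedron with few facets cannot imitate a ball in linear optimization. Such polyhedra are known to approximate the ball poorly in volume (see Bárány and Füredi, 1988, for the dual statement), but we need the direction of the maximizer. Counting vertices gives only a bound polynomial in $d/N$.

**Two inequalities for Gaussian vectors:**

The first is a Cramér–Rao type bound. It uses the Hessian of the logarithmic barrier, and the derivative estimate in its proof resembles those used for Dikin walks (Laddha et al., 2020).

**Lemma 4.** *Let $\Omega=\{x:s_i(x)>0\ \forall i\}\subset\mathbb R^p$ be nonempty, where the finitely many $s_i$ are affine. Put $a_i=\nabla s_i/s_i$, $H=\sum_ia_ia_i'$ and $T=(\mathrm{Id}+H)^{-1}$. If $X$ is standard normal conditioned on $\Omega$, then*
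$$\operatorname{Cov}(X)\succeq\tfrac14E[T(X)].$$

**Proof:** For a smooth vector field $v$ with compact support in $\Omega$, let $\delta v=x'v-\operatorname{div}v$. Gaussian integration by parts (Nualart, 2006, Section 1.3) gives, for any fixed vector $u$,

$$\operatorname{Cov}(u'X,\delta v)=E[u'v],\qquad E(\delta v)^2=E\big[\|v\|^2+\operatorname{tr}((Dv)^2)\big].\tag{7}$$

Consider $v=Tu$. Put $\gamma_i=a_i'Tu$ and $B_{ij}=a_i'Ta_j$. Differentiation gives $Dv=2\sum_i\gamma_iTa_ia_i'$. Since $0\preceq B\preceq\mathrm{Id}$, we have $\sum_jB_{ij}^2\le1$ for each $i$. Therefore
$$\operatorname{tr}((Dv)^2)=4\sum_{i,j}\gamma_i\gamma_jB_{ij}^2\le4\sum_i\gamma_i^2=4u'THTu,$$
and so $\|v\|^2+\operatorname{tr}((Dv)^2)\le4u'Tu$.

To obtain compact support, let $\Psi=\|x\|^2-\sum_i\log s_i$, whose sublevel sets are compact in $\Omega$. Let $\chi_R=\chi(\Psi/R)$, where $\chi:\mathbb R\to[0,1]$ is smooth, equals 1 on $(-\infty,1]$ and vanishes on $[2,\infty)$. The quantities $\gamma_i$, $B_{ij}$ and $Ta_i$ are bounded, so $v'\nabla\Psi$ and $(Dv\,v)'\nabla\Psi$ are $O(1+\|x\|)$. It follows that
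$$\operatorname{tr}\big((D(\chi_Rv))^2\big)=\chi_R^2\operatorname{tr}((Dv)^2)+O\big((1+\|x\|)^2/R\big).$$
Applying (7) to $\chi_Rv$ and using Cauchy–Schwarz,
$$\big(E[\chi_Ru'Tu]\big)^2\le\operatorname{Var}(u'X)\,\big(4E[u'Tu]+O(1/R)\big).$$
Let $R\to\infty$. □

The next lemma collects two known tools. Part (i) is the projection identity for determinantal sampling (see Dereziński et al., 2020), and part (ii) is a standard maximal inequality. We include the short proofs. For a set $J$ of columns of a matrix, $\Pi_J$ denotes projection onto their span.

**Lemma 5.** *(i) Draw a set $J$ of columns of a matrix $V$ with probability proportional to $\det(V_J'V_J)$. Then $E\Pi_J=\mathrm{Id}-(\mathrm{Id}+VV')^{-1}$ and $E|J|=\operatorname{tr}E\Pi_J$.*

*(ii) Let $g$ be standard normal, and let $B$ be a fixed matrix with $\|B\|\le1$. Let $J$ be a random set of columns of a fixed $d\times N$ matrix, possibly depending on $g$. For $0<p\le1$,*
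$$E\|\Pi_JBg\|^2\le6Np+4\log(1/p)\,E|J|.$$

**Proof:** (i) We have $\det(\mathrm{Id}+VV')=\sum_J\det(V_J'V_J)$. Append a column $x$ to $V$ and subtract the two identities. This gives
$$\det(\mathrm{Id}+VV')\;x'(\mathrm{Id}+VV')^{-1}x=\sum_J\det(V_J'V_J)\,\|x-\Pi_Jx\|^2,$$
which is the first claim. The second holds because only independent sets of columns are drawn.

(ii) For fixed $J$, $E\exp(\|\Pi_JBg\|^2/4)\le2^{|J|/2}$. By Jensen's inequality,
$$\exp E\big[\tfrac14\|\Pi_JBg\|^2+|J|\log p\big]\le\sum_J(\sqrt2p)^{|J|}\le e^{\sqrt2Np}.\qquad\square$$

**Optimization over a polyhedron:**

**Theorem 3.** *Let a nonempty polyhedron in $\mathbb R^d\times\mathbb R$ be defined by $N$ inequalities $z_i'w+\sigma_ib\le h_i$, with $\sigma_i$ of both signs. Let $A$ be positive definite with $\beta_0>0$, and let $\lambda>0$ and $\gamma\in\mathbb R$. For $g\sim N(0,\mathrm{Id})$, let $(\hat w,\hat b)$ maximize $g'w+\gamma b-\lambda w'Aw$ over the polyhedron. Then*
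$$D:=E\operatorname{dist}(g,\mathbb R\hat w)^2\ge\frac{c\,d}{\log(e+N/d)}-1,$$
*where $c$ depends only on $\beta_0$.*

**Proof:** By rescaling $\lambda$ and repeating inequalities, assume $\|A\|=1$ and $N\ge d$. A maximizer exists and $\hat w$ is unique. Take the largest optimal $\hat b$, and let $\mathcal A$ be the set of active constraints. Let $Q$ be the projection onto $\hat w^\perp$, so that $D=E\|Qg\|^2$. We proceed in three steps.

*Step 1: The law of $g$ given the solution.* The KKT conditions provide $\alpha\ge0$, supported on $\mathcal A$, with

$$r:=g-2\lambda A\hat w=\sum_i\alpha_iz_i,\qquad\gamma=\sum_i\alpha_i\sigma_i.\tag{8}$$

Choose the lexicographically smallest such $\alpha$, and let $I$ be its support. This $\alpha$ is an extreme point of the set of multipliers. So the vectors $(z_i,\sigma_i)$, $i\in I$, are linearly independent, and $|I|\le d+1$.

Fix a pair $(\mathcal A,I)$ that occurs. Let $F$ be the set of $w$ for which some feasible $(w,b)$ has active set exactly $\mathcal A$, and let
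$$\Omega=\Big\{\sum_{i\in I}\alpha_iz_i:\ \alpha_i>0,\ \sum_{i\in I}\alpha_i\sigma_i=\gamma\Big\}.$$
We claim that the pair occurs exactly when $g\in2\lambda AF+\Omega$. Necessity is (8). For sufficiency, the KKT conditions show that the corresponding $(w,b)$ is optimal. Its $b$ is the largest optimal intercept, because either $\gamma\ne0$ and $b$ is unique, or $\mathcal A$ contains a constraint with $\sigma_i>0$. Finally, the feasible directions at a multiplier depend only on $\mathcal A$ and its support, and hence so does lexicographic minimality.

The affine map $(w,r)\mapsto2\lambda Aw+r$ is injective on the convex set $F\times\Omega$, because $g$ determines $\hat w$. If the pair has positive probability, this map is therefore a change of variables with constant Jacobian. By Fubini's theorem, given $(\mathcal A,I,\hat w)$, the vector $g$ has density proportional to $e^{-\|g\|^2/2}$ on $2\lambda A\hat w+\Omega$, with respect to Lebesgue measure on its affine hull.

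*Step 2: The conditional variance.* Let $U$ have columns $\alpha_iz_i$, $i\in I$. Put
$$M=UU',\qquad\rho=\operatorname{tr}\big(M(\mathrm{Id}+M)^{-1}\big).$$
Apply Lemma 4 in the affine hull above, with the affine functions $\alpha_i$ as the $s_i$.

Let $W=\{\zeta\in\mathbb R^I:\sum_i\alpha_i\sigma_i\zeta_i=0\}$. The matrix $U$ maps $W$ bijectively onto the space of directions of $\Omega$. A move by $U\zeta$ changes $\alpha_i$ by $\alpha_i\zeta_i$, so $(U\zeta)'H(U\zeta)=\|\zeta\|^2$. On this space, $H^{-1}$ thus equals $M_1=U\Pi_WU'$. The matrix $T$, extended by zero, equals $M_1(\mathrm{Id}+M_1)^{-1}$.

Since $M-M_1$ is positive semidefinite of rank at most one, $\operatorname{tr}T\ge\rho-1$. Since $T\preceq\mathrm{Id}$, $\operatorname{tr}(QT)\ge\rho-2$. The matrix $Q$ is fixed under the conditioning, so Lemma 4 gives

$$D\ge\tfrac14(E\rho-2).\tag{9}$$

*Step 3: A small $\rho$ makes $r$ nearly sparse.* Fix $\kappa\ge1$. Given $g$, draw $J\subset I$ as in Lemma 5(i) with $V=\sqrt\kappa\,U$. Since $r=U\mathbf 1$, that lemma and (9) give

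$$E|J|\le\kappa E\rho\le\kappa(4D+2),\qquad E\|r-\Pi_Jr\|^2=E\big[\mathbf 1'U'(\mathrm{Id}+\kappa M)^{-1}U\mathbf 1\big]\le\frac{2d}\kappa.\tag{10}$$

Write $g=t\hat w+Qg$, and let $(s_1,s_2)$ be the unit vector along $(t,-2\lambda)$. By (8), $s_1g+s_2Ag=s_1r+s_2AQg$. Apply $\Pi_J$ to the left side and $\mathrm{Id}-\Pi_J$ to the right side. This yields

$$\|s_1g+s_2Ag\|\le\|\Pi_Jg\|+\|\Pi_JAg\|+\|r-\Pi_Jr\|+\|Qg\|.\tag{11}$$

The square of the left side is at least the least eigenvalue of the Gram matrix of $(g,Ag)$. The expected Gram matrix has determinant $\beta_0^2d^2$ and trace at most $2d$, so its least eigenvalue is at least $\beta_0^2d/2$. Each of the four entries has variance at most $2d$. Hence the left side of (11) has mean square at least $\beta_0^2d/2-\sqrt{8d}$.

The range of $\Pi_J$ is spanned by the fixed vectors $z_i$, $i\in J$, so Lemma 5(ii) applies. Together with (10), it gives
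$$\frac{\beta_0^2d}2-\sqrt{8d}\le4\Big[12Np+8\kappa\log(1/p)(4D+2)+\frac{2d}\kappa+D\Big].$$
Choose $p=\beta_0^2d/(400N)$ and $\kappa=64/\beta_0^2$. Then $\beta_0^2d/4-\sqrt{8d}\le K\Lambda(D+1)$. This proves the theorem for large $d$. For bounded $d$ it is trivial once $c$ is small. □

**Remark:** Take any polytope in $\mathbb R^d$, $d\ge2$, with $N$ facets. Apply Theorem 3 to its product with $[-1,1]$, with $\gamma=0$ and $A=\operatorname{diag}(1,\frac12,1,\frac12,\dots)$, and let $\lambda\to0$. The vertex $\hat w$ maximizing $g'w$ then satisfies $E\operatorname{dist}(g,\mathbb R\hat w)^2\ge cd/\Lambda-1$, with $c$ absolute.

**Consequence for classification:**

**Theorem 4.** *In the binary setting, let $\beta_0>0$, $d\ge K$ and $N\le e^{cd}$. Fix any $n\ge1$ and $C>0$. Let $Z$ be any set of $N$ points. It may be random and may depend on $\Sigma$, $n$ and $C$, but not on $m$ or the sample. Then there is $m$ with $1/2\le\|m\|\le2$ for which the solution of (1) satisfies*
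$$E[\mathcal E]\ge\frac c{\log(e+N/d)},$$
*even if its intercept is replaced by the best one.*

**Proof:** Draw $m\sim N(0,\mathrm{Id}/d)$. Then $\hat m$ is a fixed multiple of a standard normal vector $g$, independent of $(\bar y,Z)$. Given $(\bar y,Z)$, problem (2) has the form of Theorem 3 with $2N$ inequalities. By the restrictions on $d$ and $N$, we obtain $D\ge cd/\Lambda$.

By joint normality, $m=s_1g+s_2\tilde g$, where $s_1^2+s_2^2=1/d$ and $\tilde g$ is standard normal and independent of $(g,\bar y,Z)$. Therefore
$$E\operatorname{dist}(m,\mathbb R\hat w)^2\ge s_1^2D+s_2^2(d-1)\ge c/\Lambda.$$
The event $\|m\|\notin[1/2,2]$ contributes an amount exponentially small in $d$, which is negligible.

For $\|m\|\in[1/2,2]$, let $\tilde m$ be the projection of $m$ on $\mathbb R\hat w$. Any rule based on $\hat w'x$ has error at least $\bar\Phi(\|\tilde m\|)$. Hence
$$\mathcal E\ge\Phi(\|m\|)-\Phi(\|\tilde m\|)\ge\tfrac14\Phi'(2)\operatorname{dist}(m,\mathbb R\hat w)^2.$$
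The claimed bound thus holds on average over such $m$, and so for one of them. □

By Theorem 2, independent Gaussian constraint points attain this order once $n\ge Kd\Lambda$ and $C\ge\|A\|$.

## 6 Discussion

Bounded constraints repair Fisher consistency by making the loss linear. The constraints must then supply the curvature that the loss has given up. In our binary example, a continuum of constraints does this at a parametric rate. A set of $N$ constraints does it only to accuracy $1/\log(e+N/d)$, whether the points are sampled or, for $N\le e^{cd}$, designed in advance. Every training point enters the objective of the relaxed method, but the extreme points limit its accuracy.

These results concern linear learning and do not contradict the Fisher consistency of Loss (e). We make no claim about universal kernels. Theorem 1 covers every $k$, while the upper bounds and Theorem 4 are for two equally likely classes. The lower bounds require anisotropy, and they say nothing if the penalty $\|w\|^2$ is replaced by $w'\Sigma w$.

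Theorem 4 also leaves open constraint points and tuning parameters that are chosen from the data. Adding violated constraints during optimization is one such scheme. Another alternative is to enforce the bounds everywhere through conic constraints, as Aubin-Frankowski and Szabó (2020) do for shape constraints.
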